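# Conditional Posterior Projections in Log-Concave Models: Nearly Sharp Error Bounds and the Complexity of Projected Langevin Sampling

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A convex constraint can be imposed on a Markov chain sampler by projecting after every update. We study when this recovers the ordinary constrained posterior.

Consider a two-block Gibbs sampler whose constrained block has a Gaussian full conditional, with fixed covariance and a mean whose posterior law is strongly log-concave. Project in the norm of that conditional. Let $\varepsilon$ be the probability that one unprojected update, started from the constrained posterior, violates the constraint. For linear inequality constraints, the squared Hellinger distance between the stationary law and the constrained posterior lies between $\varepsilon/4$ and $\varepsilon$ times logarithmic factors. The bound is free of the dimension, and the relaxation time enters only through its logarithm.

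The same argument applies to projected Langevin sampling of smooth log-concave densities on convex bodies. For the uniform law on any convex body, we determine the stationary Hellinger error up to a logarithm. If the body has dimension $d$, diameter $D$ and inradius $r$, then $\tilde O(d^2D^2r^{-2}\delta^{-4})$ steps give Hellinger accuracy $\delta$ from every starting point. This lowers the exponent of $d$ in the bound of Bubeck, Eldan and Lehec from 7 to 2. For this algorithm with a constant step size, the bound is optimal in the worst case up to logarithms.

*Some key words:* Convexity; Gibbs sampler; Langevin algorithm; Optimal transport; Parameter constraint; Projection operator.

## 1. INTRODUCTION

Posterior projection imposes a constraint by mapping draws from an unconstrained posterior to their nearest feasible points (Dunson & Neelon, 2003; Lin & Dunson, 2014). Patra & Dunson (2018) gave a general theory and represented the result as a posterior under a prior that depends on the data; see also Everink et al. (2023) and Astfalck et al. (2026). They left open the conditional version, in which a block of parameters is projected after each update of a Markov chain.

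The conditional version is a different procedure, because each projection affects every later update. Its stationary law generally has no closed form. It may nevertheless approximate the usual constrained posterior, whose prior does not depend on the data.

Perturbation theory does not settle when this happens. It bounds the stationary error by the one-step error $\varepsilon$ multiplied by a mixing time $\tau$ (Rudolf & Schweizer, 2018). For a sampler making small moves, $\varepsilon$ is typically of order $\tau^{-1/2}$, so the product diverges. We show that, for a class of log-concave models, $\tau$ can be replaced by logarithmic factors. Up to these factors, conditional projection onto a polyhedron is accurate exactly when it is rarely needed. This can occur even when the constraint has exponentially small probability under the unconstrained posterior.

The most studied chain of this kind is projected Langevin Monte Carlo. With the other parameters held fixed, Bubeck et al. (2018) proved total variation bounds of $\tilde O(d^7)$ steps for uniform targets and $\tilde O(d^{12})$ steps for smooth log-concave targets. Brosse et al. (2017) obtained $\tilde O(d^5)$ for a smoothed algorithm, and Lehec (2023) gave improved bounds in Wasserstein distance. Altschuler & Talwar (2023) found the time that the projected chain needs to reach its own stationary law; see also Daeijavad & Asoodeh (2026). This leaves the distance from that law to the target.

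We obtain $\tilde O(d^2)$ in both settings of Bubeck et al., with a matching lower bound for uniform targets. Quadratic dependence on $d$ is known for exact chains from warm starts (Lovász & Vempala, 2006; Kook et al., 2024). To our knowledge it is new for the projected chain, which needs no rejection step and no warm start.

All the upper bounds come from one inequality between a projected and a truncated Gaussian. It shows that the errors caused by projection accumulate in squared distance.

## 2. THEORY & METHODS

### 2.1. Notation and formulation

Let $\tilde\Theta\subset\mathbb R^d$ be closed and convex with nonempty interior, and let $T$ be the metric projection onto it. Throughout, $Z$ is standard Gaussian, $c$ and $C$ are positive universal constants, and $\tilde O$ omits logarithmic factors.

We write $W$ for the quadratic Wasserstein distance, $\mathrm{KL}$ for relative entropy, and
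$$H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2 .$$
Total variation satisfies $\mathrm{TV}\le H$, and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

A law $\nu$ is $\rho^{-1}$-strongly log-concave if it is $e^{-\|x\|^2/(2\rho)}$ times a log-concave measure. Such a law satisfies (Bobkov & Ledoux, 2000)
$$
\operatorname{cov}(\nu)\preceq\rho I,\qquad W^2(\nu',\nu)\le2\rho\,\mathrm{KL}(\nu'\mid\nu)\le\rho^2\int\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2d\nu'. \tag{1}
$$

### 2.2. Projection and truncation in one step

For $m\in\mathbb R^d$, let $F_m$ be the law of $T(m+Z)$, and let $G_m$ be $N(m,I)$ conditioned on $\tilde\Theta$. These are the projected and truncated versions of the same Gaussian. Define
$$
p(m)=\operatorname{pr}(m+Z\in\tilde\Theta),\qquad \kappa(m)=d-\operatorname{tr}\operatorname{cov}(G_m).
$$
Thus $\kappa(m)\in[0,d]$ is the total variance removed by truncation.

**Theorem 1.** *For all $m,m'\in\mathbb R^d$,*
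$$
W^2(F_{m'},G_m)\le\|m'-m\|^2+4\kappa(m). \tag{2}
$$
*Moreover, $1-p(m)\le2\kappa(m)$.*

The essential feature of (2) is the coefficient one on $\|m'-m\|^2$, with no cross term. The triangle inequality would give a cross term, which grows as two coupled chains separate. Also, the error depends on $m$ alone, so it can be averaged under the target without any knowledge of the projected chain.

### 2.3. Accumulation of errors along a chain

Let $Q$ be a Markov kernel from $\tilde\Theta$ to $\mathbb R^d$. Let $P$ be the kernel that moves from $\theta$ by drawing $m\sim Q(\theta,\cdot)$ and then drawing from $F_m$. Let the target $\Pi$ have a density on $\tilde\Theta$ and a finite second moment.

**Theorem 2.** *Suppose that $W\{Q(\theta,\cdot),Q(\theta',\cdot)\}\le\rho\|\theta-\theta'\|$ for some $\rho\le1$. Let $\theta\sim\Pi$ and $m\sim Q(\theta,\cdot)$, and let $R=R(\theta,m)$ be a random probability measure with $E(R)=\Pi$. Put*
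$$
\kappa=E\,\kappa(m),\qquad \varepsilon=E\{1-p(m)\},\qquad b^2=2E\,\mathrm{KL}(R\mid G_m).
$$
*Then, for every initial law $\nu$ on $\tilde\Theta$ and every integer $K\ge1$,*
$$
W(\nu P,\Pi)\le\{\rho^2W^2(\nu,\Pi)+4\kappa\}^{1/2}+b, \tag{3}
$$
$$
H^2(\nu P^K,\Pi)\le 3W^2(\nu,\Pi)/K+24\kappa\log(eK)+8Kb^2. \tag{4}
$$
*Every stationary law $\tilde\Pi$ of $P$ satisfies $H^2(\tilde\Pi,\Pi)\ge\varepsilon/4$.*

To pass from (2) to (4) we use the shifting argument of Feldman et al. (2018), in the form developed by Altschuler & Chewi (2024).

## 3. CONDITIONAL PROJECTION WITHIN A GIBBS SAMPLER

### 3.1. Convergence properties

Let $\xi$ collect the remaining parameters and latent variables. We impose two conditions on the unconstrained posterior of $(\theta,\xi)$, for the observed data.

**Assumption 1.** The full conditional of $\theta$ is $N(m,\Sigma)$, where $m=m(\xi)$ and the positive definite matrix $\Sigma$ does not depend on $\xi$. Projections and distances use the norm $(\theta^T\Sigma^{-1}\theta)^{1/2}$.

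We may therefore choose coordinates in which $\Sigma=I$.

**Assumption 2.** The conditional law of $m$ given $\theta$ is $\rho^{-1}$-strongly log-concave for some $\rho<1$.

Equivalently, the marginal law of $m$ is strongly log-concave. Put $\tau=1/(1-\rho)$. In a jointly Gaussian model, $\rho$ is the usual convergence rate of the Gibbs sampler.

A non-Gaussian example is the probit sampler of Albert & Chib (1993), with design matrix $A$ and a proper Gaussian prior. Given $\theta$, its latent variables are $1$-strongly log-concave, and $m$ is affine in them. Linear maps preserve strong log-concavity (Saumard & Wellner, 2014), so Assumption 2 holds with $\rho=\|A\Sigma A^T\|_{\rm op}<1$.

The conditional projection sampler draws $\xi$ given $\theta$, draws $\theta$ from its unconstrained full conditional, and replaces $\theta$ by $T\theta$. Let $\Pi$ be the posterior of $\theta$ when the joint prior is restricted to $\theta\in\tilde\Theta$. Theorem 2 applies with $R=G_m$ and $b=0$. Here $\varepsilon$ is the probability that an unprojected update started from $\Pi$ leaves $\tilde\Theta$.

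We also use $s=d-E_\Pi\operatorname{tr}\operatorname{cov}(m\mid\theta)$. This is the expected Laplacian of the negative log of the unconstrained marginal density of $\theta$. It is small when the moves are short relative to the curvature of the posterior.

**Proposition 1.** *Under Assumptions 1 and 2, if $\varepsilon\le1/20$ then $\kappa\le s+C\varepsilon$. If $\tilde\Theta$ is an intersection of $N$ half-spaces and $\varepsilon\log(eN)\le1/20$, then*
$$\kappa\le C\varepsilon\log(eN)\log(eN/\varepsilon).$$

**Theorem 3.** *Under Assumptions 1 and 2, the sampler has a unique stationary law $\tilde\Pi$ with finite second moment, and $W^2(\tilde\Pi,\Pi)\le4\kappa\tau$. If $\tilde\Theta$ is an intersection of $N$ half-spaces, then*
$$
\varepsilon/4\le H^2(\tilde\Pi,\Pi)\le C\varepsilon\log(eN)\log(eN/\varepsilon)\log(e\tau). \tag{5}
$$
*For every $\tilde\Theta$,*
$$
\varepsilon/4\le H^2(\tilde\Pi,\Pi)\le C(\varepsilon+s)\log(e\tau). \tag{6}
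$$
*The upper bounds in (5) and (6) also hold for the law after $k+\lceil\tau\rceil$ steps from $\nu$, with the added term $3\rho^{2k}W^2(\nu,\Pi)/\tau$.*

### 3.2. Gaussian projection onto the monotone cone

Suppose that the unconstrained posterior is $N(0,I)$, and consider the update
$$
\theta\mapsto T\{\rho\theta+(1-\rho^2)^{1/2}Z\}. \tag{7}
$$
This is the sampler above with $m\sim N(0,\rho I)$ and $\Sigma=(1-\rho)I$. In the limit $\rho=0$ it draws from the projected posterior of Patra & Dunson (2018).

**Proposition 2.** *For (7), with $\tilde\Theta=\{\theta_1\le\cdots\le\theta_d\}$ and $d\ge2$,*
$$
c\min(1,d^2\tau^{-1/2})\le\varepsilon\le Cd^2\tau^{-1/2}.
$$

By (5), the stationary law stays away from $\Pi$ when $\tau\le d^4$. Its Hellinger distance from $\Pi$ tends to zero as $d\to\infty$ when $\tau\ge d^{4+u}$ for a fixed $u>0$. The constraint has unconstrained probability $1/d!$ throughout.

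### 3.3. The choice of norm

The norm in Assumption 1 cannot be replaced by an arbitrary one.

**Example 1.** Take (7) with $d=2$ and $\tilde\Theta=\{\theta_1\ge0\}$. Use an inner product for which the projection moves points in the direction $(1,1)$. The chain is still a contraction in that norm.

At stationarity, $(1-\rho)E\theta$ is a multiple of $(1,1)$, so $E\theta_2=E\theta_1$. The first coordinate follows the one-dimensional version of (7). Theorem 3 and Proposition 1 therefore give $E\theta_1\to(2/\pi)^{1/2}$ as $\rho\to1$. Thus $E\theta_2\to(2/\pi)^{1/2}$, although $\varepsilon\to0$ and $E_\Pi\theta_2=0$.

## 4. CONDITIONAL PROJECTION WITHIN A LANGEVIN SAMPLER

### 4.1. Background and notation

Let $\Pi$ have density proportional to $e^{-f}$ on $\tilde\Theta$. Projected Langevin Monte Carlo with step size $h$ is the chain
$$
\theta\mapsto T\{\theta-h\nabla f(\theta)+(2h)^{1/2}Z\}, \tag{8}
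$$
where $T$ is Euclidean. We again call its kernel $P$.

**Assumption 3.** The function $f$ is twice continuously differentiable on $\mathbb R^d$, with $\alpha I\preceq\nabla^2f\preceq\beta I$ and $\alpha\ge0$. Either $\alpha>0$ or $\tilde\Theta$ is bounded.

Let $\tilde\Theta_t$ be the set of points whose signed distance to $\partial\tilde\Theta$, taken negative inside, is at most $t$. Define
$$
V(t)=\int_{\tilde\Theta_t}e^{-f}\Big/\int_{\tilde\Theta}e^{-f},\qquad \Gamma=V'(0+).
$$
When $f=0$, $\Gamma$ is the ratio of surface area to volume.

**Lemma 1.** *For every real $t$, $V(t)\le e^{\Gamma t}$. If $\tilde\Theta$ contains a ball with centre $\theta_*$ and radius $r$, then*
$$\Gamma\le\{d+f(\theta_*)-\inf_{\tilde\Theta}f\}/r.$$

### 4.2. Convergence for log-concave posteriors

**Theorem 4.** *Suppose that Assumption 3 holds and that $a=\Gamma h^{1/2}+\beta hd\le1$. For every initial law $\nu$ and $K\ge1$,*
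$$
H^2(\nu P^K,\Pi)\le C\left\{\frac{W^2(\nu,\Pi)}{Kh}+a\log(eK)+K\beta^2h^2d\right\}. \tag{9}
$$
*If $\alpha>0$ and $K=k+\lceil1/(\alpha h)\rceil$, then*
$$
H^2(\nu P^K,\Pi)\le C\left\{\alpha e^{-2\alpha hk}W^2(\nu,\Pi)+a\log\frac e{\alpha h}+\frac{\beta^2hd}\alpha\right\}. \tag{10}
$$

**Corollary 1.** *Under Assumption 3, with a suitable $h$, Hellinger accuracy $\delta\in(0,1)$ is reached from any starting point in the following numbers of steps.*

1. *If $\tilde\Theta$ has diameter $D$:* $\ \tilde O(D^2\Gamma^2\delta^{-6}+\beta D^2d\,\delta^{-4}+\beta^2D^4d\,\delta^{-6})$.
2. *If $\alpha>0$:* $\ \tilde O(\Gamma^2\alpha^{-1}\delta^{-4}+\beta^2\alpha^{-2}d\,\delta^{-2})$, *where the starting point enters only through a logarithm.*

If $f$ is $L$-Lipschitz on $\tilde\Theta$, Lemma 1 gives $\Gamma\le(d+LD)/r$. The first bound is then quadratic in $d$.

### 4.3. Sharpness for uniform targets

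**Theorem 5.** *Let $f=0$ and let $\tilde\Theta$ be a convex body of diameter $D$. Then (8) has a unique stationary law $\tilde\Pi$, and the following statements hold.*

1. *For every $h$, $H^2(\tilde\Pi,\Pi)\ge c\min(1,\Gamma h^{1/2})$. If $\Gamma h^{1/2}\le1$, then*
$$H^2(\tilde\Pi,\Pi)\le C\,\Gamma h^{1/2}\log(eD/h^{1/2}).$$
2. *For $\delta\in(0,1)$ and a suitable $h$, Hellinger accuracy $\delta$ is reached from every starting point within $CD^2\Gamma^2\delta^{-4}\log^3(eD\Gamma/\delta)$ steps. Here $\Gamma\le d/r$, where $r$ is the inradius.*
3. *Let $\tilde\Theta=[0,\ell]\times[0,2r]^{d-1}$, with $d\ge2$ and $\ell\ge2rd^{1/2}$. If $\delta\le c$ and some $h$ gives accuracy $\delta$ after $K$ steps from every starting point, then $K\ge c\,d^2D^2r^{-2}\delta^{-4}$.*

## 5. SUMMARY & FUTURE RESEARCH

In the log-concave settings studied here, conditional projection approximates a posterior whose prior does not depend on the data. For Gibbs sampling on polyhedra and for uniform sampling on convex bodies, we have determined its Hellinger error up to logarithms.

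We do not know whether the logarithms are necessary. In total variation, our bounds leave a gap between the orders $\varepsilon$ and $\varepsilon^{1/2}$. The proofs do not cover conditional covariances that vary with $\xi$, coordinatewise projection onto sets that depend on the other coordinates, or non-convex constraints such as Stiefel manifolds.

## REFERENCES

ALBERT, J. H. & CHIB, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Am. Statist. Assoc.* **88**, 669–679.

ALTSCHULER, J. M. & CHEWI, S. (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.

ALTSCHULER, J. M. & TALWAR, K. (2023). Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *Proc. COLT*.

ASTFALCK, L., SEN, D., PATRA, S., CRIPPS, E. & DUNSON, D. (2026). Posterior projection for inference in constrained spaces. arXiv:1812.05741, revised version.

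BOBKOV, S. G. & LEDOUX, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10**, 1028–1052.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

BROSSE, N., DURMUS, A., MOULINES, É. & PEREYRA, M. (2017). Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. *Proc. COLT*.

BUBECK, S., ELDAN, R. & LEHEC, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* **59**, 757–783.

CAFFARELLI, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Commun. Math. Phys.* **214**, 547–563.

DAEIJAVAD, A. & ASOODEH, S. (2026). Local and global contraction principles for MCMC mixing. arXiv:2606.03033.

DUNSON, D. B. & NEELON, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. *Biometrics* **59**, 286–295.

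EVERINK, J. M., DONG, Y. & ANDERSEN, M. S. (2023). Bayesian inference with projected densities. *SIAM/ASA J. Uncertain. Quantif.* **11**, 1025–1043.

FELDMAN, V., MIRONOV, I., TALWAR, K. & THAKURTA, A. (2018). Privacy amplification by iteration. *Proc. FOCS*.

HARTIGAN, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* **67**, 285–288.

HOUDRÉ, C., PÉREZ-ABREU, V. & SURGAILIS, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* **4**, 651–668.

KARLIN, S., PROSCHAN, F. & BARLOW, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific J. Math.* **11**, 1023–1033.

KLIVANS, A., O'DONNELL, R. & SERVEDIO, R. (2008). Learning geometric concepts via Gaussian surface area. *Proc. FOCS*.

KOOK, Y., VEMPALA, S. & ZHANG, M. (2024). In-and-Out: algorithmic diffusion for sampling convex bodies. *Proc. NeurIPS*.

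LEE, Y. T., SHEN, R. & TIAN, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. COLT*.

LEHEC, J. (2023). The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Ann. Appl. Probab.* **33**, 4858–4874.

LIN, L. & DUNSON, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101**, 303–317.

LOVÁSZ, L. & VEMPALA, S. (2006). Hit-and-run from a corner. *SIAM J. Comput.* **35**, 985–1005.

PATRA, S. & DUNSON, D. B. (2018). Constrained Bayesian inference through posterior projections. arXiv:1812.05741.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

RUDOLF, D. & SCHWEIZER, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* **24**, 2610–2639.

SAUMARD, A. & WELLNER, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.* **8**, 45–114.

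VILLANI, C. (2009). *Optimal Transport: Old and New*. Berlin: Springer.

## 6. SUPPLEMENTARY MATERIAL

We write $\phi$ for the standard Gaussian density in any dimension and $\bar\Phi$ for the univariate upper tail probability.

### 6.1. Projection and truncation

For random vectors, put $\operatorname{Cov}(A,B)=E\langle A-EA,B-EB\rangle$ and $\operatorname{Var}(A)=\operatorname{Cov}(A,A)$. We use two known results.

First, every $1$-strongly log-concave law with a density is the law of $S(Z)$, where $S$ is the gradient of a convex function and is $1$-Lipschitz (Caffarelli, 2000).

Second, for Lipschitz maps $g_1,g_2:\mathbb R^d\to\mathbb R^d$,
$$
\operatorname{Cov}\{g_1(Z),g_2(Z)\}=\int_0^1E\operatorname{tr}\{\nabla g_1(Z)\nabla g_2(Z_t)^T\}\,dt,
$$
where $Z_t=tZ+(1-t^2)^{1/2}Z'$ and $Z'$ is an independent copy of $Z$ (Houdré et al., 1998). This covariance is therefore nonnegative when both Jacobians are symmetric and positive semidefinite almost everywhere.

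*Proof of Theorem 1.* Write $p=p(m)$ and $\kappa=\kappa(m)$. Let $X=S(Z)\sim G_m$ and $\bar x=EX$. For $w\in\tilde\Theta$, the sets $w+t(\tilde\Theta-w)$ increase with $t$. Their $N(m,I)$ measure is
$$t^d\int_{\tilde\Theta}\phi\{w+t(x-w)-m\}\,dx.$$
Its derivative at $t=1$ is
$$
p\{d-E\langle X-m,X-w\rangle\}=p\{\kappa-\langle m-\bar x,w-\bar x\rangle\}. \tag{S1}
$$
This is nonnegative, so
$$
\langle m-\bar x,w-\bar x\rangle\le\kappa\qquad(w\in\tilde\Theta). \tag{S2}
$$
An inequality of this type underlies the risk bound of Hartigan (2004).

Put
$$
Y=T(m'+Z),\qquad A=m+Z-X,\qquad B=m'+Z-Y.
$$
Then $Y-X=m'-m+A-B$. Since $X\in\tilde\Theta$, the projection inequality gives $\langle B,Y-X\rangle\ge0$. Hence $\|Y-X\|^2\le\langle Y-X,m'-m+A\rangle$, and so
$$
\|Y-X\|^2\le\|m'-m\|^2+2\langle Y-X,A\rangle. \tag{S3}
$$

As functions of $Z$, each of $X$, $A$ and $B$ is Lipschitz with a symmetric positive semidefinite Jacobian. For $X$ and $A$ this follows from $0\preceq\nabla S\preceq I$. The map $B$ is the gradient of the convex function $z\mapsto\operatorname{dist}(m'+z,\tilde\Theta)^2/2$.

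Thus $\operatorname{Cov}(X,A)\ge0$ and $\operatorname{Cov}(B,A)\ge0$. The first inequality gives
$$d=\operatorname{Var}(X+A)\ge\operatorname{Var}(X)+\operatorname{Var}(A),$$
so $\operatorname{Var}(A)\le\kappa$. Applying (S2) with $w=EY$,
$$
E\langle Y-X,A\rangle=\langle EY-\bar x,m-\bar x\rangle+\operatorname{Var}(A)-\operatorname{Cov}(B,A)\le2\kappa.
$$
Together with (S3), this proves (2).

For the last assertion we may assume $\kappa\le1/2$. Since $\operatorname{cov}(G_m)\preceq I$, it follows that $\operatorname{cov}(G_m)\succeq I/2$. The distance from $X$ to any supporting hyperplane is a nonnegative log-concave variable, so its mean is at least its standard deviation (Karlin et al., 1961). Hence $\tilde\Theta$ contains the ball of radius $2^{-1/2}$ about $\bar x$.

For $t>1$, the set $\bar x+t(\tilde\Theta-\bar x)$ therefore contains the $(t-1)2^{-1/2}$-neighbourhood of $\tilde\Theta$. By Gaussian isoperimetry (Borell, 1975), the Gaussian surface measure of $\tilde\Theta$ is at least $(2/\pi)^{1/2}p(1-p)$. Taking $w=\bar x$ in (S1) gives $p\kappa\ge\pi^{-1/2}p(1-p)$, and so $1-p\le2\kappa$. ∎

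### 6.2. Accumulation of errors

*Proof of Theorem 2.* Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Given a pair $(\theta',\theta)$ with $\theta\sim\Pi$, and a number $q\in[0,1]$, construct a new pair as follows.

1. Draw $(m',m)$ from an optimal coupling of $Q(\theta',\cdot)$ and $Q(\theta,\cdot)$.
2. Put $m''=m'+q(m-m')$.
3. Draw the new pair from an optimal coupling of $F_{m''}$ and $R(\theta,m)$.

The new second coordinate has law $\Pi$. Let $w$ and $w_+$ be the root mean squared distances within the old and new pairs. By (1), $EW^2(R,G_m)\le b^2$. Theorem 1 and Minkowski's inequality give
$$
w_+\le\{(1-q)^2\rho^2w^2+4\kappa\}^{1/2}+b. \tag{S4}
$$
Taking $q=0$ proves (3).

For (4), start from an optimal coupling of $\nu$ and $\Pi$. Make $K$ steps, using $q=1/j$ when $j$ steps remain. At the last step $m''=m$, so the final first coordinate has law $\Pi P$.

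We compare the first coordinate with the true chain started from $\nu$. At each step $m'$ is obtained from $\theta'$ through $Q$, which cannot increase relative entropy. Given $m'$, the next first coordinate is a mixture of the laws $F_{m''}$, and
$$\mathrm{KL}(F_{m''}\mid F_{m'})\le\|m''-m'\|^2/2.$$
By the chain rule and convexity, the step increases the relative entropy by at most $q^2w^2/2$. Let $u_j=w/j$ when $j$ steps remain. Then
$$
\mathrm{KL}(\Pi P\mid\nu P^K)\le\tfrac12\sum_{j=1}^Ku_j^2.
$$

For $j\ge2$, (S4) gives $u_{j-1}\le\{u_j^2+4\kappa(j-1)^{-2}\}^{1/2}+b/(j-1)$. By induction,
$$
u_j\le\Big(u_K^2+4\kappa\sum_{i=j}^{K-1}i^{-2}\Big)^{1/2}+b\sum_{i=j}^{K-1}i^{-1}.
$$
Also,
$$
\sum_{j=1}^K\sum_{i=j}^{K-1}i^{-2}\le\log(eK),\qquad \sum_{j=1}^K\Big(\sum_{i=j}^{K-1}i^{-1}\Big)^2=\sum_{i,i'<K}\frac1{\max(i,i')}\le2K.
$$
Therefore
$$
\mathrm{KL}(\Pi P\mid\nu P^K)\le W^2(\nu,\Pi)/K+4\kappa\log(eK)+2Kb^2.
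$$

It remains to compare $\Pi P=EF_m$ with $\Pi=ER$. Since $F_m\ge p(m)G_m$, Theorem 1 gives $H^2(EF_m,EG_m)\le2\varepsilon\le4\kappa$. By convexity, $H^2(EG_m,ER)\le b^2/2$. The triangle inequality for $H$ now gives (4).

Finally, let $\tilde\Pi$ be stationary, and let $\tilde\varepsilon$ be the probability that an unprojected update from $\tilde\Pi$ leaves $\tilde\Theta$. Such an update is projected onto the boundary, which is $\Pi$-null. Hence $\tilde\varepsilon\le H^2(\tilde\Pi,\Pi)$. Data processing gives $|\varepsilon^{1/2}-\tilde\varepsilon^{1/2}|\le H(\tilde\Pi,\Pi)$. Thus $\varepsilon^{1/2}\le2H(\tilde\Pi,\Pi)$. ∎

### 6.3. Gibbs sampling

*Proof of Proposition 1.* Put $U=-\log p$, which is convex (Prékopa, 1973). Let $\lambda$ be the unconstrained marginal law of $m$, rescaled so that $\int p\,d\lambda=1$. By Assumption 2 it is log-concave. Under the constrained posterior $m$ has law $p\,d\lambda$, so $\varepsilon=\int p(1-p)\,d\lambda$.

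The function $M(t)=\lambda(U\le t)$ is log-concave and satisfies
$$
1-2\varepsilon\le M(1)\le e,\qquad M(2)-M(1)\le9\varepsilon.
$$
Here we used $1-p\ge1/2$ on $\{U>1\}$, and $p(1-p)\ge1/9$ on $\{1<U\le2\}$. As $\varepsilon\le1/20$, we have $M(2)/M(1)\le1+10\varepsilon$. Monotonicity and log-concavity give $M(t)\le M(1)e^{10\varepsilon t}$ for $t\ge1$. Hence
$$
M(t)-M(1)\le C\varepsilon t\,e^{10\varepsilon t}\le C\varepsilon t\,e^{t/2}\qquad(t\ge1). \tag{S5}
$$
On $\{U\le1\}$ we have $U\le2(1-p)$. Integration by parts therefore gives
$$
EU\le2\varepsilon+\int_1^\infty(t-1)e^{-t}\{M(t)-M(1)\}\,dt\le C\varepsilon, \tag{S6}
$$
and, for $t\ge1$,
$$
\operatorname{pr}(U>t)=\int_t^\infty e^{-u}\{M(u)-M(t)\}\,du\le C\varepsilon te^{-t/2}. \tag{S7}
$$

The relative entropy of $G_m$ with respect to $N(m,I)$ is $U(m)$. By (1), the squared distance from the mean of $G_m$ to $m$ is at most $2U(m)$. Thus
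$$
\kappa(m)\le J(m)+2U(m),\qquad J(m)=d-\int\|x-m\|^2\,dG_m(x). \tag{S8}
$$
Since $E\|\theta-m\|^2\ge E\operatorname{tr}\operatorname{cov}(m\mid\theta)$, we have $EJ\le s$. With (S6), this proves the first assertion.

For a polyhedron we use Nazarov's argument for Gaussian surface area, given in Klivans et al. (2008). Let $n_j$ be the outer unit normal of facet $j$, and let $a_j$ be the constant value of $\langle n_j,x-m\rangle$ on it. Let $\sigma_j\le\phi(a_j)$ be the integral of $\phi(x-m)$ over that facet. The divergence theorem gives
$$p(m)J(m)=\sum_ja_j\sigma_j.$$

Consider the points $x+tn_j$, with $t>0$ and $x$ in the relative interior of facet $j$. These sets lie outside $\tilde\Theta$, and they are disjoint because $T(x+tn_j)=x$. When $a_j\ge0$, the $j$th set has Gaussian measure
$$\sigma_j\bar\Phi(a_j)/\phi(a_j)\ge\sigma_j/(1+a_j).$$
Put $a_*=2\{\log(eN/\varepsilon)\}^{1/2}$. Separating the facets with $a_j\le a_*$ from the others gives
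$$
pJ\le a_*(1+a_*)(1-p)+Na_*\phi(a_*)\le2a_*^2(1-p)+\varepsilon. \tag{S9}
$$

Take $t=2\log(eN)$, so that $10\varepsilon t\le1$. By (S5), $M(t)\le C$ and
$$\int_{U\le t}(1-p)\,d\lambda\le e\varepsilon+M(t)-M(1)\le C\varepsilon t.$$
Also $\kappa(m)\le N$, because the constraint acts only on the span of the normals. Use (S8) and (S9) on $\{U\le t\}$, and (S7) on its complement. This gives
$$
\kappa\le Ca_*^2\varepsilon t+C\varepsilon+CN\varepsilon te^{-t/2}\le C\varepsilon\log(eN)\log(eN/\varepsilon).\qquad∎
$$

*Proof of Theorem 3.* Let $Q(\theta,\cdot)$ be the conditional law of $m$. The laws $Q(\theta,\cdot)$ and $Q(\theta',\cdot)$ differ by the exponential tilt $\langle\theta-\theta',m\rangle$. Let $w$ be their Wasserstein distance.

The sum of their two relative entropies is the inner product of $\theta-\theta'$ with the difference of their means. It is therefore at most $\|\theta-\theta'\|w$. Applying (1) in both directions gives $w^2\le\rho\|\theta-\theta'\|w$, so $w\le\rho\|\theta-\theta'\|$.

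Because $T$ is non-expansive, $P$ contracts $W$ by the factor $\rho$. This gives existence and uniqueness of $\tilde\Pi$.

Restricting the prior leaves $Q$ unchanged on $\tilde\Theta$ and makes $G_m$ the full conditional of $\theta$. Hence $EG_m=\Pi$, and Theorem 2 applies with $b=0$. Iterating (3) gives
$$
W^2(\nu P^k,\Pi)\le\rho^{2k}W^2(\nu,\Pi)+4\kappa\tau.
$$
Now (4), with $K=\lceil\tau\rceil$, gives
$$
H^2(\nu P^{k+K},\Pi)\le3\rho^{2k}W^2(\nu,\Pi)/\tau+C\kappa\log(e\tau).
$$
For the stationary bounds take $\nu=\tilde\Pi$ and let $k\to\infty$.

Proposition 1 gives the upper bounds when its smallness conditions hold. Otherwise they follow from $H^2\le2$. The lower bounds are part of Theorem 2. ∎

*Proof of Proposition 2.* By symmetry, $\varepsilon$ is the probability that two standard Gaussian vectors with coordinatewise correlation $\rho$ have different orderings. Each pair of coordinates changes order with probability $\arccos(\rho)/\pi\le C\tau^{-1/2}$. A union bound gives the upper estimate.

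The $d(d-1)/2$ hyperplanes $\{\theta_i=\theta_j\}$ divide space into $d!$ congruent cones, and each facet is shared by two cones. For $f(\theta)=\|\theta\|^2/2$, it follows that $\Gamma=d(d-1)(2\pi)^{-1/2}$.

Put $t=(1-\rho^2)^{1/2}$. By Lemma 1, a draw $\theta\sim\Pi$ is within $t$ of a supporting hyperplane with probability at least $1-e^{-\Gamma t}$. The hyperplane contains the origin, so $\rho\theta$ is also within $t$ of it. Hence $\varepsilon\ge\bar\Phi(1)(1-e^{-\Gamma t})$. ∎

### 6.4. Langevin sampling

*Proof of Lemma 1.* The signed distance to the boundary of a convex set is convex. Hence $\log V$ is concave (Prékopa, 1973), which gives the first assertion.

For $t>0$ put $u=1+t/r$. Then $\tilde\Theta_t\subset\theta_*+u(\tilde\Theta-\theta_*)$. By convexity,
$$f\{\theta_*+u(x-\theta_*)\}\ge f(x)+(u-1)\{f(x)-f(\theta_*)\}.$$
Therefore $V(t)\le u^d\exp[(u-1)\{f(\theta_*)-\inf_{\tilde\Theta}f\}]$. Differentiating at $t=0$ gives the second assertion. ∎

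*Proof of Theorem 4.* Rescale $\theta$ by $h^{-1/2}$. This replaces $(h,\alpha,\beta,\Gamma)$ by $(1,\alpha h,\beta h,\Gamma h^{1/2})$, so we may assume $h=1$ and $a=\Gamma+\beta d\le1$.

The chain has the form of §2.3 with $Q(\theta,\cdot)=N\{\theta-\nabla f(\theta),I\}$ and $\rho=1-\alpha$. We compare it with the proximal sampler of Lee et al. (2021). Let
$$\theta\sim\Pi,\qquad y=\theta+Z,\qquad m=y-\nabla f(\theta),$$
and let $R$ be the conditional law of $\theta$ given $y$. Then $R$ is a function of $(\theta,m)$, and $ER=\Pi$. We must bound $\kappa$ and $b$.

Put $\kappa_0=d-E\operatorname{tr}\operatorname{cov}(R)$ and $\Delta(y)=\operatorname{dist}(y,\tilde\Theta)$. By orthogonality, and because $E(\theta\mid y)\in\tilde\Theta$,
$$
\kappa_0=E\|y-E(\theta\mid y)\|^2\ge E\Delta(y)^2. \tag{S10}
$$
Let $\mathcal H$ denote differential entropy. The Gaussian maximizes entropy for a given total variance, so
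$$
\mathcal H(y)-\mathcal H(\theta)=\mathcal H(Z)-\mathcal H(\theta\mid y)\ge-\tfrac d2\log(1-\kappa_0/d)\ge\kappa_0/2. \tag{S11}
$$

For an upper bound, compare the law of $y$ with the density proportional to $e^{-f-\Delta^2/4}$. Nonnegativity of relative entropy gives
$$
\mathcal H(y)-\mathcal H(\theta)\le E\{f(y)-f(\theta)\}+\tfrac14E\Delta(y)^2+\log\frac{\int e^{-f-\Delta^2/4}}{\int_{\tilde\Theta}e^{-f}}.
$$
The first term is at most $\beta d/2$. By (S10), the second is at most $\kappa_0/4$. If $\zeta$ is a standard exponential variable, the ratio in the third equals $EV(2\zeta^{1/2})$. By Lemma 1 and $\Gamma\le1$,
$$EV(2\zeta^{1/2})\le E\exp(2\Gamma\zeta^{1/2})\le1+C\Gamma.$$
Comparison with (S11) yields $\kappa_0\le Ca$.

Next, the gradient of $\log(dR/dG_m)$ at $x$ is $\nabla f(\theta)-\nabla f(x)$. Given $y$, the vector $\theta$ itself has law $R$. By (1),
$$
EW^2(R,G_m)\le b^2\le2\beta^2E\operatorname{tr}\operatorname{cov}(R)\le2\beta^2d.
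$$
The square root of the total variance is $1$-Lipschitz with respect to $W$. The Cauchy–Schwarz inequality therefore gives
$$\kappa\le\kappa_0+2d^{1/2}b\le Ca.$$
Substituting the bounds on $\kappa$ and $b$ in (4) proves (9).

If $\alpha>0$, induction in (3) gives
$$
W(\nu P^k,\Pi)\le(1-\alpha)^kW(\nu,\Pi)+2(\kappa/\alpha)^{1/2}+b/\alpha.
$$
Applying (9) for a further $\lceil1/\alpha\rceil$ steps proves (10). ∎

*Proof of Corollary 1.* For part 1, take $Kh$ to be a large constant multiple of $D^2\delta^{-2}$. The other terms of (9) are sufficiently small when $h$ equals
$$\min\{\delta^4/\Gamma^2,\ \delta^2/(\beta d),\ \delta^4/(\beta^2D^2d)\}$$
divided by a logarithmic factor.

For part 2, use (10) with $h$ equal to $\min\{\delta^4/\Gamma^2,\ \alpha\delta^2/(\beta^2d)\}$ divided by a logarithmic factor, and $k=\tilde O\{1/(\alpha h)\}$. ∎

*Proof of Theorem 5.* The absolutely continuous part of the transition kernel has density bounded below on $\tilde\Theta\times\tilde\Theta$. Doeblin's condition gives a unique stationary law.

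*Part 1.* By Lemma 1, a uniform point is within $(2h)^{1/2}$ of a supporting hyperplane with probability at least $1-\exp\{-\Gamma(2h)^{1/2}\}$. From such a point, the update leaves $\tilde\Theta$ with probability at least $\bar\Phi(1)$. Theorem 2 gives the lower bound.

The divergence theorem gives $\Gamma\ge d/D$. Hence $h^{1/2}/D\le a=\Gamma h^{1/2}\le1$. Apply (9) with $\nu=\tilde\Pi$ and $K=\lceil(D/h^{1/2})^3\rceil$. Its first term is at most $h^{1/2}/D\le a$, which gives the upper bound.

*Part 2.* Choose $h$ so that $\Gamma h^{1/2}=c_1\delta^2/\log(eD\Gamma/\delta)$, and put $K_0=\lceil C_1D^2/h\rceil$. Take $C_1$ large and then $c_1$ small.

Part 1 gives $H(\tilde\Pi,\Pi)\le\delta/2$. By (9), $H\{P^{K_0}(\theta,\cdot),\Pi\}\le1/4$ for every $\theta$, so $P^{K_0}$ contracts total variation by a factor of at most $1/2$. After $K_0\lceil\log_2(8/\delta^2)\rceil$ steps, the Hellinger distance to $\tilde\Pi$ is at most $\delta/2$. This gives the stated number of steps.

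*Part 3.* Averaging over a starting point drawn from $\tilde\Pi$ gives $H(\tilde\Pi,\Pi)\le\delta$. Since $\Gamma\ge(d-1)/r$, part 1 forces $h\le Cr^2\delta^4/d^2$.

Now start at the origin. The first coordinate is dominated by a Gaussian random walk projected onto $[0,\infty)$. At time $K$, this walk has the law of the running maximum of the unprojected walk. By Kolmogorov's inequality, it exceeds $\ell/2$ with probability at most $8Kh/\ell^2$.

Under $\Pi$ that probability is $1/2$, so accuracy $\delta\le1/4$ requires $Kh\ge\ell^2/32$. Since $D^2\le2\ell^2$, the lower bound on $K$ follows. ∎
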